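\documentclass[envcountreset]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}{Conjecture}
\newenvironment{defn}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Definition}]}{\end{trivlist}}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The recall needed to self-stabilize on a mixed Nash equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Uncoupled players know only their own payoffs, and players with bounded recall see only the last few periods of play. Hart and Mas-Colell showed that such players can make the empirical distribution of play converge to a Nash $\eps$-equilibrium in every finite game, using recall polynomial in $1/\eps$. Jaggard, Lutz, Schapira, and Wright studied the minimum recall for pure equilibria and asked what it is for mixed ones. We determine its order of growth in $\eps$ for every size of game. Two stochastic players need only an amount of recall that is independent of $\eps$. For three or more stochastic players, recall $\Theta(\log\log(1/\eps))$ is necessary and sufficient. For any number of deterministic players, recall $\Theta(\eps^{-1/2})$ is necessary and sufficient. The difference between two and three players is also qualitative. With fixed recall, two players can bring their frequencies of play arbitrarily close to an exact equilibrium. In 2-by-2-by-2 games, no uncoupled dynamics with finitely many states has a better worst-case distance to equilibrium than tossing fair coins.
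\end{abstract}

\section{Introduction}

Every finite game has a mixed Nash equilibrium, but a player who knows only its own payoffs usually cannot tell where one is. Dynamics that respect this lack of information are called \emph{uncoupled}~\cite{HM03}. If the players also have \emph{bounded recall}, then the last few action profiles are the entire state of the system. They must carry all communication between the players and all record of progress, and in the long run they must also have the frequencies of an equilibrium. The dynamics are \emph{self-stabilizing} if they achieve this from every initial state.

For pure equilibria, very little recall is needed. Hart and Mas-Colell~\cite{HM06} showed that two periods suffice for stochastic players. Jaggard, Lutz, Schapira, and Wright~\cite{JLSW14} found the exact minimum for stochastic players at every size of game, and showed that three periods suffice for deterministic players. Many games have no pure equilibrium, however, and their paper closes by asking the same questions for mixed equilibria.

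Hart and Mas-Colell~\cite{HM06} proved that some finite recall suffices for the empirical distribution of play to converge to a Nash $\eps$-equilibrium. Their players keep in view a whole cycle of play whose frequencies form a candidate equilibrium, which takes recall polynomial in $1/\eps$. One might expect a compact encoding to reduce this to $\log(1/\eps)$, the number of bits in a candidate, and no further. Both halves of this expectation are wrong: stochastic players need much less, and deterministic players need much more. We answer the following question.
\begin{quotation}
\emph{For a given size of game, how fast must the recall of uncoupled players grow, as $\eps\to0$, if their play is to self-stabilize on a Nash $\eps$-equilibrium in every game?}
\end{quotation}

\paragraph{Our results.}
For every fixed profile space, the minimum recall is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
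\begin{tabular}{l|c|c}
 & \ two players\ \ & \ three or more players\ \\ \hline
stochastic & $\Theta(1)$ & $\Theta(\log\log(1/\eps))$\\
deterministic\ \ & $\Theta(\eps^{-1/2})$ & $\Theta(\eps^{-1/2})$
\end{tabular}
\end{center}
The upper bounds hold from every initial state and meet the criterion of~\cite{HM06}: the empirical \emph{joint} distribution converges almost surely to a product distribution that is an $\eps$-equilibrium. The lower bounds hold even if only the marginal frequencies matter and the initial state is prescribed.

Section~\ref{sec:stoch} treats stochastic dynamics. In $k_1$-by-$k_2$ games, recall $O(\min\{k_1,k_2\})$ brings the frequencies within any desired distance of an exact equilibrium (Theorem~\ref{thm:two}), although no finite recall makes that distance zero (Theorem~\ref{thm:exact}). With more players, recall $O(\log\log(1/\eps))$ suffices (Theorem~\ref{thm:many}). The matching lower bound (Theorem~\ref{thm:lower}) applies to all uncoupled stochastic automata, with arbitrary real transition probabilities. It also shows that no finite amount of memory guarantees frequencies within any fixed distance less than $1/2$ of an exact equilibrium. Section~\ref{sec:det} gives the deterministic bounds (Theorems~\ref{thm:detup} and~\ref{thm:detlow}). The exponent $1/2$ comes from a fact about games: if there is no pure equilibrium, then some $\eps$-equilibrium is at distance $\Omega(\sqrt\eps)$ from all pure profiles.

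Like the theorem of~\cite{HM06} that they sharpen, these results concern frequencies, and play may be strongly correlated over time. Hart and Mas-Colell showed that finite recall cannot give the stronger guarantee that the players' period-by-period mixed actions converge almost surely to an $\eps$-equilibrium.

\paragraph{Related work.}
The closest works are~\cite{HM06} and~\cite{JLSW14}; we know of no earlier lower bound on recall that grows with $1/\eps$ for the criterion studied here. Babichenko~\cite{Bab10} studied the size of uncoupled automata that find pure equilibria. Regret testing~\cite{FY06,GL07} and smooth calibration~\cite{FH18} give uncoupled dynamics whose behavior is near equilibrium most of the time. Communication complexity has been used to bound the \emph{time} to equilibrium as the game grows~\cite{HM10,BR17}. We fix the game's size and bound \emph{space} as the accuracy grows.

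Our proofs borrow several tools. The two-player construction uses the standard fact that, once supports are fixed, the equilibrium conditions split into one linear system per player~\cite{vS07}. The construction for more players uses Je\v{r}\'abek's root-finding algorithm~\cite{Jer12}. The lower bound uses state reduction for Markov chains~\cite{GTH85} and its entrywise stability~\cite{OC93} to reduce to point--line incidence. The hardness of incidence for protocols that make comparisons is essentially known~\cite{CLV19,BCSTT21,CHHS23}, and we include a short proof. Our deterministic dynamics follow the pattern of query and move-on states from~\cite{JLSW14}.

\section{Preliminaries}

We use the model of~\cite{HM06,JLSW14}.

\paragraph{Games.}
There are $n\geq2$ players. Player $i$ has action set $A_i=\{0,\dots,k_i-1\}$ with $k_i\geq2$, and $A=A_1\times\dots\times A_n$ is the \emph{profile space}. We regard $A$ as an abelian group, adding modulo $k_i$ in coordinate $i$, and we write $e_i$ for the $i$th unit vector. A \emph{game} on $A$ is a tuple $U=(u_1,\dots,u_n)$ of utility functions $u_i:A\to[-1,1]$.

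A \emph{mixed profile} is a tuple $x=(x_1,\dots,x_n)$ with $x_i\in\Delta(A_i)$, and $x^\otimes$ is the corresponding product distribution on $A$. Utilities extend multilinearly. Player $i$'s \emph{regret} at $x$ is
\[\reg_i(x)=\max_{b\in A_i}u_i(b,x_{-i})-u_i(x).\]
If all regrets are at most $\eps$, then $x$ is an \emph{$\eps$-equilibrium}. An \emph{equilibrium} is a $0$-equilibrium. Let $\dist(x,y)=\frac12\sum_i\|x_i-y_i\|_1$. Then
\begin{equation}\label{eq:lip}
|u_i(x)-u_i(y)|\leq2\dist(x,y),\qquad|\reg_i(x)-\reg_i(y)|\leq4\dist(x,y).
\end{equation}

\paragraph{Dynamics.}
Let $a^{(t)}\in A$ be the profile played in period $t$. With \emph{recall} $r$, the \emph{state} is the tuple of the last $r$ profiles. An \emph{uncoupled $r$-recall stationary strategy mapping} $f$ assigns to each player $i$ and each utility function $u_i$ a strategy $f_i(u_i):A^r\to\Delta(A_i)$. In each period the players independently draw their actions by applying these strategies to the state. The mapping is \emph{deterministic} if all these draws are from point masses. All strategy mappings below are uncoupled and stationary.

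One of our lower bounds covers a wider class. An \emph{uncoupled chain} has a finite set of states, each labeled by the profile played there, and an initial state. Its transition probabilities in the game $U$ have the form
\[P_U(s,s')=\prod_{i=1}^nP_i(u_i;s,s'),\qquad P_i\geq0.\]
An $r$-recall strategy mapping with an initial state is an uncoupled chain with $|A|^r$ states. Players who are stochastic finite automata, each with private memory and with rules depending on its own utility function, also form an uncoupled chain. Its state consists of their memories and the last profile.

\paragraph{Convergence.}
Let $\Phi_t\in\Delta(A)$ be the empirical distribution of $a^{(1)},\dots,a^{(t)}$. Since the state is a finite Markov chain, $\Phi_t$ converges almost surely. The marginals of its limit form a mixed profile, possibly random, which we call the \emph{limit frequencies}.

A strategy mapping \emph{$\eps$-succeeds} on $A$ if, in every game on $A$ and from every initial state, $\Phi_t$ almost surely converges to $x^\otimes$ for some $\eps$-equilibrium $x$. An uncoupled chain \emph{weakly $\eps$-succeeds} on $A$ if, in every game on $A$, the limit frequencies are almost surely an $\eps$-equilibrium. The first property implies the second for every choice of initial state. Asymptotic notation refers to $\eps\to0$, and its constants may depend on $A$ unless we say otherwise.

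\section{Stochastic uncoupled dynamics}\label{sec:stoch}

Our starting point is the following theorem.

\begin{thm}[Hart and Mas-Colell~\cite{HM06}]\label{thm:HM}
For every $A$ and $\eps>0$, there is an $r$ such that some $r$-recall strategy mapping $\eps$-succeeds on $A$.
\end{thm}

To reduce $r$, we never let the state describe an equilibrium. The players only draw a sample from one, play that sample for a long time, and start again. The next definition describes the drawing.

\begin{defn}
A \emph{sampler} on $A$ is a finite directed acyclic graph with a designated source. Each sink is labeled by a profile. Every other node $v$ has an \emph{owner} $i(v)$, two outgoing arcs labeled $0$ and $1$, and a function $\pi_v$ from utility functions to $[0,1]$. In the game $U$, a walk starts at the source, leaves $v$ by arc $1$ with probability $\pi_v(u_{i(v)})$, and \emph{outputs} the label of the sink that it reaches. The \emph{size} of the sampler is its number of nodes.
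\end{defn}

Note that $k-1$ nodes let a player make a random choice among $k$ alternatives, with any probabilities that depend on its own utility function.

Lemma~\ref{lem:compile} turns samplers into dynamics. The players spell out the current node in the differences between consecutive profiles. A random offset makes the profiles used for this purpose uniformly distributed, and their contribution to the frequencies can then be absorbed exactly into a product distribution. The proof is in the appendix.

\begin{lem}\label{lem:compile}
Suppose that a sampler of size $M$ has, in each game $U$, output distribution $x(U)^\otimes$ for some mixed profile $x(U)$. Then there is an
\[r=O\!\left(1+\frac{\log M}{\log|A|}\right),\]
with an absolute constant, such that the following holds. For every $\delta>0$ there are an $r$-recall strategy mapping and mixed profiles $y(U)$, with $\dist(x(U),y(U))\leq\delta$, for which $\Phi_t\to y(U)^\otimes$ almost surely in every game $U$ and from every initial state. The distribution of $a^{(t)}$ also converges to $y(U)^\otimes$.
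\end{lem}

\subsection{Stochastic dynamics for two players}

With two players, a single amount of recall serves for every accuracy.

\begin{thm}\label{thm:two}
For every two-player profile space $A$ there is an $r=O(\min\{k_1,k_2\})$, with an absolute constant, such that the following holds. For every $\delta>0$, some $r$-recall strategy mapping makes $\Phi_t$ converge almost surely, in every game and from every initial state, to $y^\otimes$ for a profile $y$ within distance $\delta$ of an equilibrium. In particular, for every $\eps>0$, some $r$-recall strategy mapping $\eps$-succeeds on $A$.
\end{thm}

\begin{proof}
Assume $k_1\leq k_2$. Every game has an equilibrium in which player 2 uses at most $k_1+1$ actions. Indeed, given an equilibrium $(x_1,x_2)$, Carath\'eodory's theorem lets us replace $x_2$ by a distribution on at most $k_1+1$ actions of its support without changing the vector $(u_1(b,x_2))_{b\in A_1}$. The result is still an equilibrium.

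List all pairs of nonempty sets $S_1\subseteq A_1$, $S_2\subseteq A_2$ with $|S_2|\leq k_1+1$. There are at most $2^{k_1}k_2^{k_1+1}\leq|A|^{k_1+1}$ of them. Player 1 \emph{accepts} a pair if there is an $x_2\in\Delta(S_2)$ against which every action in $S_1$ is a best reply. In that case it fixes one such $x_2$, as a function of $u_1$ and the pair. Player 2 accepts, and fixes an $x_1\in\Delta(S_1)$, symmetrically. If both accept, then $(x_1,x_2)$ is an equilibrium. By the previous paragraph, both accept some pair.

The sampler asks both players about each pair in turn. At the first pair that both accept, player 2 draws $a_1$ from $x_1$, player 1 draws $a_2$ from $x_2$, and the output is $(a_1,a_2)$. Thus each player draws the \emph{other's} action. The end of the list, which is never reached, leads to an arbitrary sink. We use $2+(k_1-1)+k_1(k_2-1)=|A|+1$ nodes per pair and $|A|$ sinks, so the size is at most $|A|^{k_1+4}$. Now apply Lemma~\ref{lem:compile}. The last statement follows from~\eqref{eq:lip} with $\delta=\eps/4$.
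\end{proof}

The transition probabilities in Theorem~\ref{thm:two} depend on $\delta$, and this is unavoidable.

\begin{thm}\label{thm:exact}
For every profile space $A$, no strategy mapping with finite recall $0$-succeeds on $A$.
\end{thm}

All of our negative results use one family of games, built on matching pennies.

\begin{defn}
Let $\chi_i(a)$ be $1$ if $a_i=1$ and $0$ otherwise. Given $\alpha,\beta\in(0,1)$, a \emph{test game} gives player $i$ payoff $0$ for action $0$, payoff $g_i(a_{-i})\in[-1,1]$ for action $1$, and payoff $-1$ for every other action, where
\[g_1=\chi_2-\alpha,\qquad g_2=\beta-\chi_1,\]
and $g_i\equiv-1$ for $i\geq4$. If there is a third player, then $g_3\equiv-1$ unless another function is specified.
\end{defn}

For a mixed profile $x$, let $p_i=x_i(1)$, let $o_i$ be the probability that $x_i$ gives to actions other than $0$ and $1$, and let $G_i$ be the expectation of $g_i$. Writing $z^+=\max\{z,0\}$, we have
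\begin{equation}\label{eq:reg}
\reg_i(x)=G_i^+-p_iG_i+o_i .
\end{equation}
In an $\eps$-equilibrium, therefore, $o_i\leq\eps$ for all $i$, and $1-x_i(0)\leq\eps$ whenever $g_i\equiv-1$. Lemma~\ref{lem:pin}, proved in the appendix, says that the first two players are pinned near $\beta$ and $\alpha$.

\begin{lem}\label{lem:pin}
If $\kappa>0$ and $\alpha,\beta\in[\kappa,1-\kappa]$, then every $\eps$-equilibrium of a test game satisfies $|p_1-\beta|+|p_2-\alpha|\leq2\eps/\kappa$.
\end{lem}

\begin{proofof}{Theorem~\ref{thm:exact}}
Suppose that an $r$-recall mapping $0$-succeeds, and consider the test games with $0<\alpha,\beta\leq1/(4r)$. In the unique equilibrium, players 1 and 2 play action $1$ with probabilities $\beta$ and $\alpha$, and all other probability is on action $0$. So nonzero profiles have limiting frequency at most $1/(2r)$, and the all-zero state has limiting frequency at least $1/2$.

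Let $\lambda_i$ be the probability that player $i$ plays a nonzero action in that state. By the strong law of large numbers, $\lambda_1/2\leq\beta$, $\lambda_2/2\leq\alpha$, and $\lambda_i=0$ for $i\geq3$. But $\lambda_1$ depends only on $\alpha$, so letting $\beta\to0$ gives $\lambda_1=0$. Likewise $\lambda_2=0$. The all-zero state is then absorbing, which contradicts $\beta>0$.
\end{proofof}

\subsection{Stochastic dynamics for three or more players}

With more players, the probabilities in an equilibrium depend on several players' payoffs at once. The players can still sample from an approximate equilibrium without ever writing it down.

\begin{thm}\label{thm:many}
For every profile space $A$, some strategy mapping with recall $O(\log\log(1/\eps))$ $\eps$-succeeds on $A$.
\end{thm}

Lemma~\ref{lem:sampler} supplies the sampler. Its proof, in the appendix, computes the binary digits of an equilibrium one at a time in small space, and uses each digit as soon as it appears.

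\begin{lem}\label{lem:sampler}
For every $A$ there is a sampler of size $(\log(1/\eps))^{O(1)}$ whose output distribution in every game is $x^\otimes$ for some $\eps$-equilibrium $x$.
\end{lem}

\begin{proofof}{Theorem~\ref{thm:many}}
Apply Lemma~\ref{lem:sampler} with $\eps/2$ and Lemma~\ref{lem:compile} with $\delta=\eps/8$, and use~\eqref{eq:lip}.
\end{proofof}

This bound is tight as soon as there is a third player.

\begin{thm}\label{thm:lower}
Let $A$ have at least three players.
\begin{enumerate}
\item If an uncoupled chain with $N$ states weakly $\eps$-succeeds on $A$, then $N^3\log(2N)=\Omega(\log(1/\eps))$. In particular, a strategy mapping that $\eps$-succeeds on $A$ has recall at least
\[\left(\tfrac13-o(1)\right)\frac{\log\log(1/\eps)}{\log|A|}.\]
\item For every uncoupled chain and every $\delta<1/2$, there is a game with a unique equilibrium in which, with positive probability, some action's limit frequency differs from its equilibrium probability by more than $\delta$.
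\end{enumerate}
\end{thm}

When each player has two actions, tossing fair coins puts every frequency within $1/2$ of every equilibrium. So the constant $1/2$ in part 2 is optimal.

Counting states cannot prove Theorem~\ref{thm:lower}, because real transition probabilities can carry unlimited information, as they do in Theorem~\ref{thm:two}. We instead limit what a chain can compute from that information.

\begin{defn}
A \emph{comparison tree} on a product $X\times Y$ of finite sets is a binary decision tree in which each internal node tests whether $g(x)\geq h(y)$, for some functions $g:X\to\R$ and $h:Y\to\R$ attached to that node.
\end{defn}

We use two lemmas, both proved in the appendix. Lemma~\ref{lem:simulate} says that a small chain can be simulated with few comparisons, however small its transition probabilities are and however slowly it mixes.

\begin{lem}\label{lem:simulate}
Consider Markov chains on a common set of $N$ states, indexed by $(x,y)\in X\times Y$, with a common initial state and transition probabilities $p(x;s,s')\,q(y;s,s')$, where $p,q\geq0$. Let $F(x,y)$ be the expected long-run fraction of time spent in a fixed set of states. If $|F(x,y)-1/2|\geq\theta>0$ for all $(x,y)$, then a comparison tree of depth $O(N^3\log(2N/\theta))$ decides whether $F(x,y)>1/2$. The constant is absolute.
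\end{lem}

Lemma~\ref{lem:incidence} says that deciding whether a point lies on a line takes many comparisons. Here $[m]=\{1,\dots,m\}$.

\begin{lem}\label{lem:incidence}
Let $X=[m]\times[2m^2]$ and $Y=[m]\times[m^2]$. A comparison tree that decides whether $t=cs+d$, for $(s,t)\in X$ and $(c,d)\in Y$, has depth at least $(\log_2m-4)/8$.
\end{lem}

\begin{proofof}{Theorem~\ref{thm:lower}}
We give the point to players 1 and 2 and the line to player 3. For $(s,t)\in X$, $(c,d)\in Y$, and $\sigma\in\{-\frac12,\frac12\}$, take the test game with
\[\alpha=\frac14+\frac t{4m^2},\qquad\beta=\frac14+\frac s{2m},\qquad
g_3=\frac{4m^2(\chi_2-\frac14)-2mc\,(\chi_1-\frac14)-d-\sigma}{6m^2}.\]
Then $\alpha,\beta\in[\frac14,\frac34]$ and $|g_3|\leq1$. At any mixed profile,
\[6m^2G_3=(t-cs-d-\sigma)+4m^2(p_2-\alpha)-2mc\,(p_1-\beta).\]
The first term has absolute value at least $1/2$. In an $\eps$-equilibrium with $\eps\leq1/(128m^2)$, Lemma~\ref{lem:pin} bounds the rest by $32m^2\eps\leq1/4$. So $G_3$ has the sign of $t-cs-d-\sigma$, and $|G_3|\geq1/(24m^2)$. Let $I$ be $1$ if $t>cs+d+\sigma$ and $0$ otherwise. By~\eqref{eq:reg},
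\begin{equation}\label{eq:third}
|p_3-I|\leq24m^2\eps<1/4 .
\end{equation}
Taking $\eps=0$ shows that the game has a unique equilibrium, in which $p_3=I$.

Now fix an uncoupled chain with $N$ states, and let $F$ be the expected limit frequency of player 3's action $1$. Suppose that $|F-I|\leq1/2-\theta$ in all these games, for some $\theta>0$. For each $\sigma$, the transition probabilities are products of a function of $(s,t)$ and a function of $(c,d)$, so Lemma~\ref{lem:simulate} gives a comparison tree that computes $I$. We have $t=cs+d$ exactly when $I=1$ for $\sigma=-\frac12$ and $I=0$ for $\sigma=\frac12$. Running one tree after the other and applying Lemma~\ref{lem:incidence} gives
\begin{equation}\label{eq:main}
\log m=O\big(N^3\log(2N/\theta)\big).
\end{equation}

For part 1, take $m=\lfloor(128\eps)^{-1/2}\rfloor$. By~\eqref{eq:third}, the supposition holds with $\theta=1/4$, and~\eqref{eq:main} is the stated bound on $N$. The bound on recall follows by putting $N=|A|^r$. If part 2 failed, the supposition would hold with $\theta=1/2-\delta$ for every $m$, which contradicts~\eqref{eq:main}.
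\end{proofof}

\section{Deterministic uncoupled dynamics}\label{sec:det}

The dynamics of Section~\ref{sec:stoch} hold one profile for much longer than the players can recall, and leave it at a random time. Deterministic players cannot do this: a profile played $r+1$ times in a row is played forever. Their recall is therefore governed by how close to a pure profile an $\eps$-equilibrium can be forced to lie.

\subsection{Positive results}

\begin{thm}\label{thm:detup}
For every profile space $A$, some deterministic strategy mapping with recall $O(\eps^{-1/2})$ $\eps$-succeeds on $A$.
\end{thm}

The proof uses two lemmas, which are proved in the appendix. Lemma~\ref{lem:spread} says that the players never need an almost pure profile. Its proof looks for an equilibrium after cutting the corners off the space of mixed profiles.

\begin{lem}\label{lem:spread}
Let $0<\xi<1/2$. Every game has either a pure equilibrium or a $4\xi^2$-equilibrium $x$ such that $\dist(x,a)\geq\xi$ for all $a\in A$.
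\end{lem}

For $0<\eps\leq1$, set
\[\xi=\sqrt{\eps/8},\qquad B=\lceil2n/\xi\rceil,\qquad Q=\Big\lceil\frac8\eps\sum_ik_i\Big\rceil.\]
A \emph{candidate} is a pure profile, or a mixed profile $y$ whose probabilities are multiples of $1/Q$ and which has $\max_ay^\otimes(a)\leq1-1/B$. List the candidates as $y^1,\dots,y^M$. Lemma~\ref{lem:words} gives each candidate a periodic pattern of play that can be recognized from any short stretch.

\begin{lem}\label{lem:words}
There are an integer $\rho=O(B)$ and periodic sequences $w^1,\dots,w^M:\Z\to A$ with the following properties.
\begin{enumerate}
\item The frequencies of the profiles in $w^j$ are given by $(y^j)^\otimes$.
\item If $w^j(t+h)=w^{j'}(t'+h)$ for $h=1,\dots,\rho$, then $j=j'$ and the equality holds for all $h\in\Z$.
\end{enumerate}
\end{lem}

\begin{proofof}{Theorem~\ref{thm:detup}}
First we show that some candidate is an $\eps$-equilibrium. This is clear if there is a pure equilibrium. Otherwise take the $(\eps/2)$-equilibrium $x$ of Lemma~\ref{lem:spread}, and round it to a mixed profile $y$ with denominator $Q$ and $\dist(x,y)\leq\eps/8=\xi^2$. By~\eqref{eq:lip}, $y$ is an $\eps$-equilibrium. For every $a$ we have $\sum_i(1-y_i(a_i))=\dist(y,a)\geq\xi/2$. Hence $y^\otimes(a)\leq\min_iy_i(a_i)\leq1-1/B$, and $y$ is a candidate.

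Let $\Lambda=2\rho+1$ and $r=2\Lambda=O(\eps^{-1/2})$. A \emph{match for $j$} is a run of $\Lambda$ consecutive profiles that also occurs in $w^j$. By Lemma~\ref{lem:words}, a match determines $j$ and the next profile of $w^j$, which we call its \emph{continuation}. The players look for the most recent match contained in the state, and distinguish three types of states.
\begin{itemize}
\item \emph{query}: The match is for $j$ and ends with the latest profile. Let $c$ be its continuation. Player $i$ plays $c_i$ if $\reg_i(y^j)\leq\eps$, and $c_i+1$ otherwise.
\item \emph{move-on}: The match is for $j$ and is followed by $h\geq1$ profiles. The players play $w^{j+1}(h)$, where $w^{M+1}=w^1$.
\item \emph{reset}: There is no match. The players play the profile $0$.
\end{itemize}
This mapping is deterministic and uncoupled.

A query state is reached from every initial state. Otherwise no new match would be created, so after $r$ periods the state would contain no match. The next $\Lambda$ profiles would then all be $0$, which is a match for a pure candidate.

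Consider a query state for $j$. If $y^j$ is an $\eps$-equilibrium, then play follows $w^j$ forever and $\Phi_t\to(y^j)^\otimes$. If not, the next profile $v$ differs from the continuation. We claim that the next query state is for $j+1$. Until that state occurs, play proceeds as
\[v,\ w^{j+1}(1),\ w^{j+1}(2),\ \dots,\ w^{j+1}(\Lambda),\]
because $r=2\Lambda$ keeps the old match in view when each of these profiles is chosen. The last of them completes a match for $j+1$. Any match completed sooner contains $v$, and so contains at least $\rho$ profiles before $v$ or at least $\rho$ after it. In the first case, Lemma~\ref{lem:words} would force $v$ to be the continuation of the old match, which it is not. In the second case, the same lemma shows that the match is for $j+1$. This proves the claim.

The players thus query the candidates in cyclic order until they reach an $\eps$-equilibrium, and then they stay with it.
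\end{proofof}

\subsection{Negative results}

\begin{thm}\label{thm:detlow}
Let $A$ be any profile space and let $0<\eps\leq1/16$. If a deterministic $r$-recall strategy mapping weakly $\eps$-succeeds on $A$ from some initial state, then
\[r+1\geq\frac1{5\sqrt\eps+n\eps}.\]
\end{thm}

\begin{proof}
Take the test game with $\alpha=\beta=2\sqrt\eps$, and let $x$ be the limit frequencies. Lemma~\ref{lem:pin}, with $\kappa=2\sqrt\eps$, gives $p_1\geq\sqrt\eps$ and $p_1+p_2\leq5\sqrt\eps$. By~\eqref{eq:reg}, the limiting frequency of nonzero profiles is at most
\[\sum_i(1-x_i(0))\leq5\sqrt\eps+n\eps.\]
If the profile $0$ were played $r+1$ times in a row, then it would be played forever, contradicting $p_1>0$. So nonzero profiles have frequency at least $1/(r+1)$.
\end{proof}

\section{Future Directions}

We have fixed the profile space and let $\eps$ tend to $0$. The dependence on the profile space remains open, as do the leading constants in our bounds. For two players, Theorem~\ref{thm:two} gives recall linear in the smaller number of actions. We expect that, unlike for pure equilibria, some dependence on the size of the game is necessary.

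\begin{conj}
For every $r$ there are a two-player profile space $A$ and an $\eps>0$ such that no $r$-recall strategy mapping $\eps$-succeeds on $A$.
\end{conj}

Our constructions also rely on synchronous play and error-free observation. It would be interesting to know how much of their economy survives when either assumption is weakened.

\begin{thebibliography}{99}

\bibitem{Bab10} Y.~Babichenko. Uncoupled automata and pure Nash equilibria. \emph{International Journal of Game Theory}, 39:483--502, 2010.

\bibitem{BR17} Y.~Babichenko and A.~Rubinstein. Communication complexity of approximate Nash equilibria. In \emph{STOC}, 2017.

\bibitem{BCSTT21} A.~Basit, A.~Chernikov, S.~Starchenko, T.~Tao, and C.-M.~Tran. Zarankiewicz's problem for semilinear hypergraphs. \emph{Forum of Mathematics, Sigma}, 9, 2021. arXiv:2009.02922.

\bibitem{CLV19} A.~Chattopadhyay, S.~Lovett, and M.~Vinyals. Equality alone does not simulate randomness. In \emph{CCC}, 2019.

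\bibitem{CHHS23} T.-M.~Cheung, H.~Hatami, K.~Hosseini, and M.~Shirley. Separation of the factorization norm and randomized communication complexity. In \emph{CCC}, 2023.

\bibitem{FH18} D.~P.~Foster and S.~Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. \emph{Games and Economic Behavior}, 109:271--293, 2018.

\bibitem{FY06} D.~P.~Foster and H.~P.~Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics}, 1:341--367, 2006.

\bibitem{GL07} F.~Germano and G.~Lugosi. Global Nash convergence of Foster and Young's regret testing. \emph{Games and Economic Behavior}, 60:135--154, 2007.

\bibitem{GTH85} W.~K.~Grassmann, M.~I.~Taksar, and D.~P.~Heyman. Regenerative analysis and steady state distributions for Markov chains. \emph{Operations Research}, 33:1107--1116, 1985.

\bibitem{HM10} S.~Hart and Y.~Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games and Economic Behavior}, 69:107--126, 2010.

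\bibitem{HM03} S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{American Economic Review}, 93:1830--1836, 2003.

\bibitem{HM06} S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games and Economic Behavior}, 57:286--303, 2006.

\bibitem{JLSW14} A.~D.~Jaggard, N.~Lutz, M.~Schapira, and R.~N.~Wright. Self-stabilizing uncoupled dynamics. arXiv:1403.5791, 2014.

\bibitem{Jer12} E.~Je\v{r}\'abek. Root finding with threshold circuits. \emph{Theoretical Computer Science}, 462:59--69, 2012. arXiv:1112.3925.

\bibitem{OC93} C.~A.~O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numerische Mathematik}, 65:109--120, 1993.

\bibitem{Ros65} J.~B.~Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33:520--534, 1965.

\bibitem{vS07} B.~von Stengel. Equilibrium computation for two-player games in strategic and extensive form. In \emph{Algorithmic Game Theory}, chapter~3. Cambridge University Press, 2007.

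\end{thebibliography}

\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

\begin{proofof}{Lemma~\ref{lem:compile}}
Write $x=x(U)$, and let $\mu$ be the uniform distribution on $A$.

\emph{Preparing the sampler.} Let $\gamma\in(0,1)$ be small, and let $x'_i$ be the mixture of $x_i$ with the uniform distribution on $A_i$, with weight $\gamma$ on the latter. Then
\begin{equation}\label{eq:noise}
(x')^\otimes=\gamma^n\mu+(1-\gamma^n)\nu,
\end{equation}
where $\nu$ is the distribution of the following experiment. Draw a profile from $x^\otimes$. Select each coordinate independently with probability $\gamma$, conditioned on not selecting all of them. Redraw the selected coordinates uniformly.

The redrawing does not depend on $U$. Appending $|A|-1$ nodes for each possible output, and $|A|$ new sinks, therefore gives a sampler for $\nu$ of size at most $D=M+|A|^2$. Make $D+1$ layered copies of it, and delay each output to the last layer by dummy nodes. Now every path from the source to a sink has exactly $D$ arcs, and there are at most $D(D+1)$ nodes. The number $D$ does not depend on $\gamma$.

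\emph{The script.} The \emph{increment} in period $t$ is $a^{(t)}-a^{(t-1)}\in A$. Each player controls its own coordinate of it. Let $\#=(1,\dots,1)$, which differs from $0$ and from every $e_i$. Give each node $v$ a distinct \emph{name} $c(v)$, a word of length $\ell\geq1$ over $A\smallsetminus\{0,\#\}$. Since $|A|-2\geq|A|^{1/2}$, we can take $\ell=O(1+\log M/\log|A|)$.

A \emph{block} for $v$ is a sequence of $b=\ell+4$ increments of the form
\[\#\ \ \#\ \ c(v)\ \ z\ \ 0 .\]
If $v$ is not a sink, then its owner $i$ chooses $z=e_i$ with probability $\pi_v(u_i)$ and $z=0$ otherwise. This selects arc $1$ or arc $0$. If $v$ is a sink, then the players choose $z$ so that the profile played is the label of $v$. An \emph{episode} is a sequence of increments
\[e_1\ \ z'\ \ 0\ \ B_0\ B_1\cdots B_D ,\]
where $z'$ is uniform on $A$ and $B_0,\dots,B_D$ are the blocks along the walk from the source to a sink.

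Let $R=3b$ and $r=R+1$. The state determines the last $R$ increments, which we call the \emph{window}. After an episode, the increments are $0$ until the window is $0^R$. Whenever the window is $0^R$, player 1 begins an episode with probability $\eta\in(0,1)$, and otherwise the increment is $0$.

\emph{The script needs only recall $r$.} Call a window \emph{legal} if it occurs in a word $0^RE\,0^R$, where $E$ has the form of an episode. Here we allow any path through the sampler, any $z'$, and any $z$ in the last block. In such a word, $\#\#$ occurs only at the beginnings of blocks. We check that a legal window determines the script's next instruction.

If the window contains a complete block, then the last complete block reveals a node, the arc taken from it if it is not a sink, and the number of periods since the block ended. These determine the instruction.

Otherwise, since $R\geq2b$, the window either ends before the end of $B_0$ or begins after the beginning of $B_D$. In the first case its nonzero entries are among its last $b+2$. In the second case they are among its first $b-1$. These ranges are disjoint, so a window other than $0^R$ shows which case holds. In the first case, its first nonzero entry marks the beginning of the episode, which determines the instruction. In the second case, the instruction is $0$.

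At an illegal window, the players use increment $0$. This completes the definition of an uncoupled $r$-recall mapping. From any initial state the window becomes legal within $R$ periods, and from a legal window the script leads to $0^R$.

\emph{Frequencies.} Divide the subsequent play into \emph{cycles}, each running from the increment $z'$ of one episode through the increment $e_1$ that begins the next. The first profile of a cycle is uniform and independent of the past, so the cycles are independent and identically distributed.

A cycle has $T=Db+\ell+4$ periods before the increment $z$ of the sink's block. The increments in these periods after $z'$ depend only on the walk. So each of these $T$ profiles is uniform and independent of the walk. In particular, the sink's increment $z$ is uniform and independent of the walk.

The output $a$, which has distribution $\nu$, is then played repeatedly, and the cycle ends with one play of $a+e_1$. Names contain no $0$, so the window becomes $0^R$ after $R$ plays of $a$ if $z=0$, and after $R+1$ plays otherwise. Hence the number of these plays of $a$ is independent of $a$, and its mean is
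\[H=R+1-\frac1{|A|}+\frac{1-\eta}\eta .\]
For all sufficiently small $\gamma$ we can choose $\eta\in(0,1)$, independently of $U$, so that $T/(H+1)=\gamma^n/(1-\gamma^n)$.

Let $S$ be the operator that shifts a distribution by adding $1$ to player 1's action. Since $S\mu=\mu$, equation~\eqref{eq:noise} shows that the expected numbers of plays of the profiles in one cycle are given by
\[T\mu+H\nu+S\nu=(H+S)\Big(\nu+\frac T{H+1}\,\mu\Big)=\frac{(H+S)(x')^\otimes}{1-\gamma^n}.\]
This is proportional to $y^\otimes$, where $y_1=(Hx'_1+Sx'_1)/(H+1)$ and $y_i=x'_i$ for $i\geq2$. By the renewal-reward theorem, $\Phi_t\to y^\otimes$ almost surely. The cycle length is aperiodic because $\eta<1$, so the distribution of $a^{(t)}$ has the same limit. Finally, $\dist(x,y)\leq n\gamma+1/(H+1)$, which tends to $0$ with $\gamma$, while $r$ stays fixed.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:pin}}
Let $\Delta_1=p_1-\beta$ and $\Delta_2=p_2-\alpha$, so that $G_1=\Delta_2$ and $G_2=-\Delta_1$. Add~\eqref{eq:reg} for the first two players. The terms $\Delta_1\Delta_2$ cancel, leaving
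\[2\eps\geq\big(\Delta_2^+-\beta\Delta_2\big)+\big((-\Delta_1)^++\alpha\Delta_1\big)\geq\kappa|\Delta_2|+\kappa|\Delta_1|.\qedhere\]
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:sampler}}
We use the following consequence of~\cite[Theorem~4.5]{Jer12}. Fix a degree $d$. Given the binary coefficients of a rational polynomial of degree $d$, and given $L$ in unary, one can compute the integers $\lfloor2^L\operatorname{Re}\zeta\rfloor$, for all its complex roots $\zeta$, in uniform $\mathrm{TC}^0$, and hence in logarithmic space. We also use the standard facts that addition, multiplication, and comparison of rationals take logarithmic space, and that logarithmic-space functions are closed under composition.

\emph{Selecting an equilibrium.} Describe player $i$'s mixed action by the biases of $k_i-1$ coins. The coins are tossed in order, and the action is the number of failures before the first success, or $k_i-1$ if all fail. This maps the cube $[0,1]^K$, where $K=\sum_i(k_i-1)$, onto the mixed profiles. Coupling the coins shows that the map $z\mapsto x(z)$ satisfies $\dist(x(z),x(z'))\leq\|z-z'\|_1$.

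The set of $z$ for which $x(z)$ is an equilibrium of $U$ is nonempty and compact. Let $z(U)$ be its lexicographically least point, and let $\varphi(U)$ be any one coordinate of $z(U)$. By the Tarski--Seidenberg theorem, the relations
\[\varphi(U)=t\qquad\text{and}\qquad s\leq\varphi(U)<t\]
are defined by quantifier-free formulas with integer coefficients. These formulas depend only on $A$ and the coordinate.

\emph{Computing its digits.} Each player rounds its own payoffs to multiples of $2^{-L}$, giving a game $V$ described by $O(L)$ bits. Substitute $V$ into the polynomials of the first formula. The number $\varphi(V)$ is a root of one of the resulting nonconstant polynomials in $t$, since otherwise the formula would hold on a whole interval around $\varphi(V)$. Root finding therefore gives a list, of bounded length, that contains $j=\lfloor2^L\varphi(V)\rfloor$. The second formula, with $s=j2^{-L}$ and $t=(j+1)2^{-L}$, identifies $j$ in this list. So a machine with $O(\log L)$ work space can print, in order, the binary digits $b_1,\dots,b_L$ of
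\[\tilde\varphi=2^{-L}\min\{j,2^L-1\}.\]
Note that $|\tilde\varphi-\varphi(V)|\leq2^{-L}$.

\emph{Sampling.} To toss a coin with bias $\tilde\varphi$, run this machine, and toss a fair coin each time it prints a digit. On heads, stop and return that digit. If the digits run out, return $0$. The probability of returning $1$ is $\sum_h2^{-h}b_h=\tilde\varphi$. Do this in turn for the $K$ coordinates, and output the profile that the $K$ results describe.

This procedure is a sampler. A node records the results so far and the machine's configuration, including a clock that makes the graph acyclic. A node that reads a bit of a payoff is owned by the player who has that payoff, and its arc is determined by the bit. Player 1 owns all other nonsink nodes. The size is $L^{O(1)}$.

The output distribution is $x^\otimes$ for a profile $x$ within distance $K2^{-L}$ of an equilibrium of $V$. By~\eqref{eq:lip}, the regrets of $x$ in $U$ are at most $(4K+2)2^{-L}$. It suffices to take $L=\log_2(1/\eps)+O(1)$.
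\end{proofof}

\begin{proofof}{Lemma~\ref{lem:simulate}}
Call a function of $(x,y)$ \emph{separable} if it equals $g(x)h(y)$ for positive functions $g$ and $h$. Products and quotients of separable functions are separable. Whether one separable function is at least another can be decided by a single test of a comparison tree.

\emph{Passing to an absorbing walk.} Add two terminal states, \emph{accept} and \emph{reject}. At each step, stop with probability $\eta$, accepting if the current state is in the given set and rejecting otherwise. As $\eta\to0$, the probability of accepting tends to $F(x,y)$. Fix a small $\eta$. Each transition probability of the stopped chain has the form $g(x)h(y)$ with $g,h\geq0$. Replace it by the \emph{weight} $(g(x)+\zeta)(h(y)+\zeta)$, for a small $\zeta>0$, and let the walk move with probabilities proportional to the weights.

The acceptance probability is continuous at $\zeta=0$, and $X\times Y$ is finite. So we can arrange that, for every $(x,y)$, it is at least $(1+\theta)/2$ if $F>1/2$ and at most $(1-\theta)/2$ otherwise. All weights $w(s,s')$ are now separable. We delete self-loops, which does not affect acceptance.

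\emph{Stability.} Suppose that the weights leaving one state $z$ are multiplied by factors in an interval $[c,cK]$. We claim that the acceptance probability changes by a factor in $[1/K,K]$. Let $a_s$ and $b_s$ be the probabilities that the walk from $s$ accepts and rejects, respectively, without visiting $z$. They do not depend on the weights leaving $z$. The acceptance probability from $z$ is
\[h_z=\frac{\sum_sw(z,s)\,a_s}{\sum_sw(z,s)\,(a_s+b_s)},\]
and from the initial state $s_0$ it is $a_{s_0}+(1-a_{s_0}-b_{s_0})h_z$. The claim follows.

\emph{Approximate addition.} Let $J=\lceil\log_2(2N^3/\theta)\rceil$ and $\tau=2^{-J}$. Given separable $w$ and $w'$, use one test to order them, say $w'\leq w$. Then use $J$ tests of binary search to find an integer $0\leq j<2^J$ with $j\tau w\leq w'\leq(j+1)\tau w$. Set $w\oplus w'=(1+j\tau)w$. Once the outcomes of the tests are fixed, this is a separable function, and on the inputs that give those outcomes,
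\[\frac{w+w'}{1+\tau}\leq w\oplus w'\leq w+w'.\]

\emph{Eliminating states.} Let $z\neq s_0$ be a nonterminal state, and let $Z=\sum_{s'}w(z,s')$. Remove $z$, and give each remaining pair $s\neq s'$, with $s$ nonterminal, the weight
\[w(s,s')+\frac{w(s,z)\,w(z,s')}Z .\]
This describes the walk watched outside $z$, with self-loops deleted, so it preserves the acceptance probability.

The comparison tree carries out this step with $\oplus$ in place of every addition, including those in $Z$. All weights remain separable, and at most $N+(N-1)N=N^2$ additions are needed. Each new weight is the exact one times a factor in $[(1+\tau)^{-1},(1+\tau)^N]$. Apply the stability claim to each of the at most $N-1$ remaining nonterminal states. The step changes the acceptance probability by a factor of at most $(1+\tau)^{(N+1)(N-1)}$ in either direction.

After $N-1$ steps, $s_0$ is the only nonterminal state. The acceptance probability has changed by a factor of at most
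\[(1+\tau)^{N^3}\leq e^{\theta/2}<1+\theta,\]
so it is still strictly on its original side of $1/2$. One more test, comparing the two remaining weights, finds that side. The depth is at most $N^3(J+1)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:incidence}}
We combine the rectangle-cost method of~\cite{CLV19} with the median split used in~\cite{BCSTT21}, on the standard grid with many incidences due to Elekes. A rectangle $X'\times Y'$ has \emph{size} $v=|X'|+|Y'|$ and \emph{cost} $v^{7/6}$.

We claim that, for any test $g(x)\geq h(y)$, a rectangle can be partitioned into rectangles on which the test is constant, at the price of multiplying the total cost by at most $16$. We use induction on $v$; for $v\leq1$ the rectangle is empty. Sort the disjoint union of $X'$ and $Y'$ by the values of $g$ and $h$, putting elements of $Y'$ first in a tie. Split it into a lower and an upper part, of sizes $\lfloor v/2\rfloor$ and $\lceil v/2\rceil$, both at most $2v/3$. The test is constant on the two rectangles that pair a lower part with an upper part. Their sizes add up to $v$, so their total cost is at most $v^{7/6}$. Apply induction to the other two rectangles, whose sizes also add up to $v$. The total cost is at most
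\[v^{7/6}+16\,(2/3)^{1/6}\,v^{7/6}\leq16\,v^{7/6},\]
since $(2/3)^{1/6}<15/16$. This proves the claim.

Applying the claim down a tree of depth $K$ partitions $X\times Y$ into rectangles on which the answer is constant, with total cost at most $16^K(3m^3)^{7/6}\leq4\cdot16^Km^{7/2}$. Two distinct lines share at most one point. So a nonempty rectangle of incidences has only one point or only one line, and its number of entries is at most its cost. Each of the $m^3$ lines contains $m$ points of $X$. Therefore $m^4\leq4\cdot16^Km^{7/2}$, which is the stated bound.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:spread}}
The function $\dist(x,a)=\sum_i(1-x_i(a_i))$ is affine in $x$. So the mixed profiles with $\dist(x,a)\geq\xi$ for all $a\in A$ form a polytope $\Pi$, which contains the uniform profile. Distinct pure profiles are at distance at least $1>2\xi$, so at most one of these constraints is tight at any point.

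As in Rosen's treatment of games with shared constraints~\cite{Ros65}, Kakutani's theorem gives an $x\in\Pi$ that maximizes the linear function $y\mapsto\sum_iu_i(y_i,x_{-i})$ over $y\in\Pi$. By linear programming duality, there are $a\in A$ and $\lambda\geq0$ such that $x$ maximizes
\[\sum_i\big(u_i(y_i,x_{-i})-\lambda\,y_i(a_i)\big)\]
over \emph{all} mixed profiles $y$, and $\lambda=0$ unless $\dist(x,a)=\xi$. If $\lambda=0$, then $x$ is an equilibrium in $\Pi$, and we are done.

Otherwise $x_i(a_i)\geq1-\xi>0$ for every $i$. Since $x_i$ is a best reply when $a_i$ is taxed by $\lambda$,
\[u_i(b,x_{-i})\leq u_i(a_i,x_{-i})-\lambda\qquad\text{for all }b\neq a_i,\]
with equality if $x_i(b)>0$. Hence $\reg_i(x)=\lambda(1-x_i(a_i))\leq\lambda\xi$. By~\eqref{eq:lip}, we also have $u_i(b,a_{-i})-u_i(a)\leq4\xi-\lambda$ for all $b\neq a_i$. So if $\lambda\geq4\xi$, then $a$ is a pure equilibrium, and if $\lambda<4\xi$, then $x$ is a $4\xi^2$-equilibrium.
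\end{proofof}

\begin{proofof}{Lemma~\ref{lem:words}}
Let $\rho=CB$, for an integer $C\geq2$ chosen below, and let $P=2\rho Q^n$. Pure candidates get constant sequences.

For any other candidate $y$, form a sorted list of $P$ profiles in which each $a$ appears $Py^\otimes(a)$ times. Deal the list out cyclically into $P/B$ \emph{blocks} of $B$ profiles each. No block is constant, since a constant block would require some profile to appear at least $(B-1)P/B+1>(1-1/B)P$ times. So each block has at least $B$ distinct arrangements. Arrange each block uniformly at random, independently over all blocks and candidates. Concatenate a candidate's blocks, and repeat the result with period $P$. Property 1 holds for every outcome.

Every stretch of $\rho$ positions contains $C-1$ consecutive complete blocks. In particular, it differs from every stretch of a constant sequence. Consider two stretches of the random sequences. If they belong to different candidates, then conditioning on one sequence shows that they agree with probability at most $B^{-(C-1)}$.

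Suppose instead that they belong to the same sequence $w$, at different positions modulo $P$. By symmetry, we may assume that the second is the first shifted forward by $h$, where $1\leq h\leq P/2$. Let $I$ be a union of $C-1$ consecutive blocks in the second stretch. Agreement implies $w(t)=w(t-h)$ for all $t\in I$. Since $h+|I|\leq P$, the $h$ positions before $I$ are disjoint from $I$ modulo $P$. Given the blocks outside $I$, these equations therefore determine $w$ on $I$, from left to right. Again the probability of agreement is at most $B^{-(C-1)}$.

There are at most $(MP)^2$ pairs of stretches. We have $Q=O(B^2)$, $M\leq(Q+1)^{\sum_ik_i}$, and $B\geq2$, so $MP\leq CB^c$ for a constant $c$ that depends only on $A$. The probability that some pair agrees is at most $C^2B^{2c+1-C}$. This is less than $1$ for a sufficiently large $C$ that depends only on $A$. Any outcome in which no pair agrees has property 2.
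\end{proofof}

\end{document}
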